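# A Short Proof that One Rule over a Primitive Formal Ordered Tree System Is Learnable via Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primitive Formal Ordered Tree System (pFOTS) is a logic program that generates labeled ordered trees. Uchida et al. stated that, with a fixed pFOTS as background knowledge, their algorithm identifies one unknown rule from a positive example with $N$ edges and $O(N^2)$ membership queries. We give a short, self-contained proof. We make three conventions of the statement explicit: pointer symbols determine where a tree is attached, the tautological rule is omitted, and the two or more edge labels used in the tests occur in facts. The statement fails if any one of them is dropped.

## 1 Introduction

Ordered trees model structured documents, and their recurring features can be described by rules that replace edges with trees. The Formal Graph System (FGS) of Uchida et al. [8] writes such rules as a logic program. Uchida et al. [6] specialized it to ordered trees under the name pFOTS.

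Theorem 1 of [6] concerns the query learning model [1]. It says that an algorithm, *LEARNING_pFOTS*, identifies one rule over a known pFOTS from one positive example and quadratically many membership queries. The algorithm first shrinks the example and then relabels its edges one at a time. In this paper we prove the theorem for that algorithm, with the same bound, under the three conventions in the abstract. They are stated as (A1)–(A3) below.

The proof rests on one observation. Applying a fact only labels an edge, so all facts can be applied last, after the steps that enlarge the tree. If a derivation has an enlarging step, the last such step can be undone. If it has none, the tree is the head of the target with labels written on its variables. The first case explains the shrinking and the second explains the relabeling. We need no criterion for inclusion or equivalence of languages, no confluence of the shrinking relation, and no analysis of the different ways in which a pattern can match a larger tree.

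For strings, Marron [2] and Matsumoto and Shinohara [3] studied the learning of patterns from one example and queries. Matsumoto and Shoudai [4] showed that ordered tree patterns with height-bounded variables are learnable from one positive example and membership queries if there are at least two edge labels. The algorithm analyzed here is due to [6]. Our Lemma 1 is an instance of the known correspondence between regular FGSs and hyperedge replacement grammars [8] (see also [5]), and we prove it directly. The paper [6] contains no proof of its theorem. We have not been able to consult its journal version [7], so we cannot compare our argument with the one there.

## 2 Formal Ordered Tree Systems

Let $\Sigma$ and $\Lambda$ be finite sets of node labels and edge labels. A *pattern* is a rooted ordered tree with node labels in $\Sigma$, each of whose edges either has a label in $\Lambda$ or is a *variable*. Its variables have distinct names. A *tree* is a pattern without variables. We identify isomorphic patterns, and write $|s|$ for the number of edges of $s$, variables included.

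Let $e$ be an edge of $s$ from a node $v$ to its child $w$, and let $u$ be a pattern with $|u|\ge1$ and a chosen leaf. To *plug* $u$ into $e$, delete $e$, identify the root of $u$ with $v$, and identify the chosen leaf with $w$. The children of the root of $u$ take, in order, the former place of $w$ among the children of $v$. The nodes $v$ and $w$ keep the labels they have in $s$. A *substitution* $\theta$ plugs given patterns, with chosen leaves, into given variables simultaneously. Performing two substitutions in succession again gives a substitution.

A pFOTS $\Gamma$ has one predicate symbol $p$, with a pair $pointer(p)=(\top,\bot)$ of distinct node labels. In [6], a tree is attached at "the pair" of nodes that carry these labels. This presupposes the following convention.

**(A1)** In every atom $p(u)$ of a rule, the root of $u$ is labeled $\top$, and exactly one leaf of $u$, its *foot*, is labeled $\bot$.

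Let $h_x$ be the pattern consisting of one variable $x$ from a node $\top$ to a node $\bot$. We write $h$ when the name does not matter. For a predicate symbol $q$ and a pattern $s$ with variables $x_1,\dots,x_n$, put
$$C_q(s)\ =\ \big(q(s)\leftarrow p(h_{x_1}),\dots,p(h_{x_n})\big).$$
We call $s$ the *head* of this rule. The primitive rules of [6] have this form, once we omit body atoms whose variable is absent from the head, which any fact satisfies. A *pFOTS* is a finite set of rules $C_p(u)$. Such a rule is a *fact* if $u$ is a single edge with a label in $\Lambda$. Let $F\subseteq\Lambda$ be the set of labels of the facts of $\Gamma$, and let $W$ be the set of heads of its other rules.

For a set $\Delta$ of rules, the clauses *provable* from $\Delta$ are generated from $\Delta$ by two operations. *Instantiation* applies a substitution to every atom of a clause. *Resolution* replaces a body atom $B$ with the body of a provable clause $B\leftarrow B_1,\dots,B_m$. The language $\mathcal L(\Delta,q)$ consists of the trees $g$ such that $q(g)\leftarrow$ is provable.

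We describe these languages by two simpler operations.

- An *expansion* plugs some $u\in W$ into a variable, with the foot as chosen leaf and with fresh names for the variables of $u$.
- A *filling* of a pattern is a tree obtained by giving each of its variables a label in $F$.

Let $G(s)$ be the set of fillings of the patterns obtained from $s$ by zero or more expansions.

**Lemma 1.** *Assume (A1), and let $r\ne p$. For every pattern $T$,*
$$\mathcal L(\Gamma\cup\{C_r(T)\},r)=G(T).$$

*Proof.* ($\supseteq$) Suppose that $C_r(s)$ is provable, and let $C_p(u)$ be a rule of $\Gamma$, instantiated with fresh variable names. Let $s'$ result from plugging $u$, at its foot, into a variable $x$ of $s$. This substitution turns the body atom $p(h_x)$ into $p(u)$, and resolution with $C_p(u)$ then proves $C_r(s')$. Expansions are steps of this kind, and so is giving a variable a label in $F$. Starting from $C_r(T)$, we thus prove $r(g)\leftarrow$ for every $g\in G(T)$.

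($\subseteq$) Call $p(g)$ *true* if $g\in G(h)$, and $r(g)$ *true* if $g\in G(T)$. Call a clause *valid* if, in each of its variable-free instances, a true body implies a true head. Instantiation and resolution preserve validity, so it suffices to check the given rules.

Take a variable-free instance $C_q(s)\theta$ of such a rule with a true body. For each variable $x$ of $s$, the tree $h_x\theta$ arises from $h_x$ by expansions and a filling. By (A1), the lower node of $h_x$ remains the only leaf labeled $\bot$ throughout, so it is the leaf chosen by $\theta$. The same expansions and labelings, performed at each $x$ inside $s$, therefore produce $s\theta$. Hence $s\theta\in G(s)$. For the rule $C_r(T)$, this is what we need. For a rule of $\Gamma$, the head $s$ is an expansion or a filling of $h$, so $G(s)\subseteq G(h)$. ∎

## 3 Learning of One Rule via Queries

The learner knows $\Gamma$. The *target* is an unknown primitive rule $C_r(T)$ with $r\ne p$. A tree is *positive* if it belongs to $\mathcal L(\Gamma\cup\{C_r(T)\},r)$, and the *membership query* $\mathbf{MQ}(f)$ tells whether $f$ is positive. The learner *exactly identifies* the target if it outputs a rule that defines the same language over $\Gamma$.

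For trees $t$ and $f$, write $t\rhd f$ if $t$ is obtained by plugging a filling of some $u\in W$, at its foot, into an edge of $f$. This is the relation $\rhd_\Gamma$ of [6]. There, the plugged tree ranges over the language defined by $C_r(u)$ and the facts of $\Gamma$. By Lemma 1, that language is the set of fillings of $u$.

**Algorithm 1** (*LEARNING_pFOTS* [6]). The input is a positive tree $t$.

1. Query the trees $f$ with $t\rhd f$, in any order. At the first answer `yes`, set $t:=f$ and end the pass. Repeat until a pass leaves $t$ unchanged.
2. For each edge $e$ of $t$, choose a label $\mu$ other than that of $e$. Query the tree obtained from $t$ by relabeling $e$ alone with $\mu$, and mark $e$ if the answer is `yes`.
3. Turn the marked edges of $t$ into distinct variables, and output $C_r(s)$ for the resulting pattern $s$.

The remaining two conventions are as follows.

**(A2)** $\Gamma$ does not contain the tautology $p(h_x)\leftarrow p(h_x)$. Equivalently, $|u|\ge2$ for all $u\in W$.

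**(A3)** $|F|\ge2$, and Step 2 chooses $\mu$ in $F$.

By Lemma 1, deleting the tautology changes no language, so (A2) loses no generality. Convention (A3) is how we read the hypothesis of [6] that the background knowledge has at least two edge labels. If every edge label occurs in a fact, it says just $|\Lambda|\ge2$.

**Theorem 1.** *Let $\Gamma$ be a fixed pFOTS, and assume (A1)–(A3). From one positive example with $N$ edges, Algorithm 1 outputs the target, up to the names of its variables, after at most*
$$|\Lambda|\,|W|\,\frac{N(N+1)}2+N=O(N^2)$$
*membership queries.*

*Proof.* By Lemma 1, the positive trees are the members of $G(T)$. In Step 1, the tree $t$ stays positive, and by (A2) every change makes it smaller. So Step 1 terminates.

*Step 1 ends with a filling of $T$.* The final $t$ is a filling of a pattern obtained from $T$ by a sequence of expansions. Suppose that the sequence is nonempty, and that its last expansion plugs $u$ into the variable $x$ of a pattern $s$. Fill $s$ by giving $x$ any label in $F$, and giving the other variables the labels they receive in $t$. The resulting tree $f$ is positive and $t\rhd f$. Then the last pass would have changed $t$, a contradiction.

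*Step 2 marks exactly the variables of $T$.* Number the edges in preorder, which every isomorphism of ordered trees preserves. Let $t'$ be $t$ with its $i$-th edge relabeled $\mu$. Expansions add edges and $|t'|=|T|$, so $t'$ is positive if and only if it is a filling of $T$. If the $i$-th edge of $T$ is a variable, then $t'$ is a filling, because $\mu\in F$. Otherwise all fillings of $T$ have the same $i$-th label as $t$, so $t'$ is not one. Hence Step 3 outputs $C_r(T)$.

*The number of queries.* Suppose that $t\rhd f$. The plugged copy inside $t$ is determined by $u\in W$ and by the edge of $t$ that is its first edge. Indeed, the children of the root of $u$ are consecutive children in $t$, starting at that edge, and every other node of $u$ except the foot has the same children in $t$ as in $u$. The copy in turn determines $f$ up to the label of one edge. Thus a pass makes at most $|\Lambda||W||t|$ queries. The passes start with distinct values $|t|\le N$, and Step 2 makes at most $N$ queries. Summing gives the bound. ∎

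The summary table of [6] also lists the theorem for an infinite $\Lambda$, using a special atom that accepts any edge label. We read that atom as supplying a fact for every label.

**Corollary 1.** *Assume (A1)–(A3), but allow $\Lambda$ and $F$ to be infinite, with $W$ finite. Fix $a\in F$, and in Step 1 try only those $f$ whose replaced edge is labeled $a$. Then the target is identified with at most $|W|N(N+1)/2+N$ membership queries.*

*Proof.* Lemma 1 does not use finiteness. In the proof of Theorem 1, give $x$ the label $a$. The factor $|\Lambda|$ disappears from the count. ∎

**Remark.** None of the three conventions can be dropped, even when the other two hold.

*(A1).* Let the root of $u$ have one child, labeled $\circ$, with three leaf children labeled $\circ,\bot,\bot$. Let the edge to the first leaf be the only variable, and let $W=\{u\}$. Let $T$ be a path with node labels $\top,\circ,\bot$ whose upper edge is its only variable. Plug a filling of $u$ into the variable of $u$, choosing one $\bot$-leaf of this inner copy. Plug the result into $T$, choosing the other $\bot$-leaf of the inner copy. This gives a positive tree with eight edges. The outer copy cannot be contracted, since its first leaf now has a child. The inner copy cannot be contracted, since both of its labels $\bot$ have become $\circ$. So the output has eight edges and misses the positive trees with two edges.

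*(A2).* With the tautology, $t\rhd t$ holds whenever $t$ has an edge labeled in $F$. If this candidate is tried first, Step 1 stops at once, however large the example is.

*(A3).* Let $\Gamma$ generate at least two trees, let $T=h$, and give the algorithm a one-edge positive example. If $\mu\notin F$, the query in Step 2 is answered `no`, and the output wrongly defines a single tree. When $|F|=1$, every choice of $\mu$ fails in this way. Thus the hypothesis $|\Lambda|\ge2$ is insufficient if $\Lambda$ is read merely as an ambient alphabet.

## 4 Conclusions

Under conventions (A1)–(A3), we have proved the main theorem of [6] by separating the rule applications that enlarge a tree from those that only label it. The proof gives an explicit query bound, and shows that the algorithm recovers the target rule itself, whatever the order of its queries. It does not decide whether a different algorithm can learn efficiently when the facts of the background knowledge have only one edge label.
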